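# Can a poor surrogate beat a perfect one? A superpolynomial separation for pre-selection on Rastrigin-type functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments suggest that the errors of a surrogate can help an evolutionary algorithm. We prove that this effect can be superpolynomial, even when the surrogate only chooses which mutation is evaluated. We study an elitist single-parent algorithm with isotropic Gaussian mutation on a class of $n$-dimensional multi-modal functions that includes Rastrigin's function. The starting point is Gaussian, with a fixed spread that is large compared with the offset of its mean from the optimum. Suppose that a least-squares linear model, trained on widely spread samples, picks one of a sufficiently large constant number of candidates. Then, with probability tending to one, any fixed precision is reached in $O(n\ln^6 n)$ evaluations, training included. If the model is replaced by the objective function itself, $\exp(n^{\alpha})$ candidates do not suffice, for some constant $\alpha>0$. This lower bound holds for every adaptive control of the step size and of the number of candidates. It applies to every start of function value $O(n)$ with one coordinate a fixed distance beyond the first barrier.

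*Keywords:* Theoretical analysis; Surrogate-assisted evolutionary algorithm; First-order polynomial model; Blessing of uncertainty; Exploration ability

## 1. Introduction

Surrogate-assisted evolutionary algorithms (SAEAs) use a cheap model to decide where an expensive objective should be evaluated [9]. One of the simplest schemes is pre-selection: several mutations are generated, and only the one preferred by the model is evaluated [16]. A perfect model would seem to be the best possible pre-selector. Nevertheless, experiments show that an inaccurate model which smooths the landscape can improve the search. Ong, Zhou and Lim called this the *blessing of uncertainty* [14,11].

Chen, Xie and Zou [3] asked how pre-screening affects convergence. They estimated the one-step effect of a first-order polynomial model (FOPM) on a quadratic function and on Rastrigin's function, both in one variable, and found that it can have either sign. Other analyses concern speed-ups on the sphere under models of surrogate error [10,18], expected improvement with highly correlated surrogates [1], and superlinear convergence obtained by optimizing the model [2].

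Without surrogates, the (1+1) evolution strategy approaches critical points under general conditions [5], and large recombining populations on Rastrigin's function have been studied by progress-rate approximations [13]. The closest rigorous result in spirit is due to Sudholt [15], who constructed a pseudo-Boolean function on which evaluation noise helps an elitist algorithm. We know of no earlier proof that a trained pre-selector can be superpolynomially better than a perfect one.

This paper gives such a proof for the model and the multi-modal benchmark of [3], in dimension $n$. Under the assumptions of Section 2.1, we obtain two results.

- From a suitable Gaussian start, pre-selection by an FOPM reaches precision $\varepsilon\in[e^{-n},1]$ in $O(n\ln^5n\,\ln(n/\varepsilon))$ evaluations, with probability tending to one (Theorem 1). The number of candidates per generation is a large constant. For such algorithms the bound is optimal up to the factor $\ln^5n$.
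- With a perfect surrogate, or with none, the algorithm stays away from the optimum for $\exp(n^\alpha)$ candidates, with probability tending to one (Theorem 2). The step-size rule is arbitrary and may know the optimum.

Following a smoothed slope across local minima is an old idea [4,12]. The new point in Theorem 1 is that elitist selection on the unsmoothed function does not block the route. Theorem 2 recalls the failure of simulated annealing under fast cooling [7]. Here no temperature is prescribed, and we must prove that elitism forces fast cooling under every step-size rule.

Both results concern pre-selection among isotropic mutations. The functions themselves are easy for some other methods, such as fitting a global quadratic model and optimizing it.

Section 2 defines the problems and the algorithms. Section 3 compares the algorithms, and Section 4 draws conclusions.

## 2. Two surrogate-assisted evolutionary algorithms

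### 2.1. The problems and the first-order polynomial model

Write $|x|$ for the Euclidean norm. We also use the normalized norms $\|x\|_k=(\frac1n\sum_i|x_i|^k)^{1/k}$, with $\|x\|=\|x\|_2$ and $\|x\|_\infty=\max_i|x_i|$. Unless stated otherwise, $\xi$ is a standard normal variable and $Z$ a standard normal vector. The distribution function of $\xi$ is $\Phi$.

Consider the minimization of

$$f(x)=\sum_{i=1}^n\varphi(x_i),\qquad \varphi(t)=t^2+\psi(t).\tag{1}$$

The function $\psi$ does not depend on $n$. We always assume (A1), and we say when (A2) or (A3) is needed.

- **(A1)** $\psi\in C^3(\mathbb R)$ is even, $\psi\ge0=\psi(0)$, and $\psi,\psi',\psi'',\psi'''$ are bounded.
- **(A2)** $\mathbf E\,\psi''(t\xi)\ge0$ for all $t\ge0$.
- **(A3)** $\varphi'$ and $\varphi''$ have no common zero, and $\varphi'(q)<0$ for some $q>0$.

Every finite nonnegative combination of functions $1-\cos(\omega t)$ satisfies (A1) and (A2). Rastrigin's function has $\psi(t)=10(1-\cos2\pi t)$ and also satisfies (A3), with $q=3/4$. Indeed, a common zero would have $\cos2\pi t=-1/(20\pi^2)$ and $|t|=10\pi|\sin2\pi t|\in(31.41,31.42)$. On that interval $\cos 2\pi t<-0.8$.

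With $M=\sup|\varphi''|\ge2$, we have

$$|\varphi'(t)|\le M|t|,\qquad |x|^2\le f(x)\le \tfrac M2|x|^2 .\tag{2}$$

The algorithms below commute with translations and rotations. Hence all results transfer to $f(Q(x-x^*))$ with $Q$ orthogonal, in the corresponding coordinates.

The FOPM is the least-squares fit $f_A(y)=\beta_0+\beta\cdot y$ to an archive of evaluated points.

### 2.2. The algorithms

Algorithm 1 works in epochs and refits the model at the start of each. As in [3], a parameter $p$ lets it disregard the model. Unlike the algorithm of [3], it uses a widely spread archive and ranks $\lambda$ candidates.

**Algorithm 1.** An SAEA with an FOPM and constants $\lambda,\eta,p$.

> Choose a starting point $x$ and set $\rho:=\ln n$.
>
> **repeat**
>
> 1. Evaluate $f$ at $N=\lceil n\ln^5n\rceil$ independent points $x+\rho Z$, and fit $f_A$ to them.
> 2. Set $\sigma:=|\beta|/(n\ln^2n)$.
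> 3. For $T=\lceil\eta n\ln^2n\rceil$ generations:
>    - generate $\lambda$ independent candidates $x+\sigma Z$;
>    - with probability $p$ let $x'$ be the first candidate, and otherwise the one with the least $f_A$;
>    - evaluate $f(x')$, and set $x:=x'$ if $f(x')<f(x)$.
> 4. Set $\rho:=\|\beta\|\ln n$.

Its counterpart has a perfect surrogate and unrestricted parameter control.

**Algorithm 2.** An SAEA with an exact surrogate.

> Choose a starting point $x$.
>
> **repeat**
>
> 1. Choose $\sigma>0$ and $\lambda\ge1$ by any measurable, possibly randomized, rule depending on $f$ and the entire past.
> 2. Generate $\lambda$ independent candidates $x+\sigma Z$, and let $x'$ be the one with the least $f$.
> 3. Set $x:=x'$ if $f(x')<f(x)$.

Algorithm 1 becomes an instance of Algorithm 2 if its candidates are ranked by $f$, or if $p=1$. The pre-screening rule of [3] with an exact model gives the same parents as Algorithm 2 with $\lambda=1$, for every $p$.

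## 3. Comparative analysis of the two algorithms

Throughout, $c$ and $C$ are positive constants independent of $n$, and $n$ is sufficiently large. We use Gaussian concentration for Lipschitz functions and the inequalities of Hoeffding and Bernstein in their standard forms [17], as well as Azuma's inequality for conditionally sub-Gaussian increments.

### 3.1. The exploitation ability of pre-selection

No pre-selector can approach a point quickly. The following bound is of the type proved by Jägersküpper [8].

**Proposition 1.** *Suppose that each generation draws $\lambda$ isotropic Gaussian candidates, and then keeps the parent or moves to one of them by any rule. Then the parents satisfy*

$$\mathbf E\max_{k\le t}\ln\frac{|x^{(0)}|}{|x^{(k)}|}\le \frac{t(1+\ln2\lambda)}{n-1}.$$

**Proof.** Let $\vartheta$ be the angle between $Z$ and $x$. Then $|x+\sigma Z|\ge|x|\sin\vartheta$. The directions with $\sin\vartheta\le y$ form two caps, each of area at most that of a sphere of radius $y$. Thus $\mathbf P(-\ln\sin\vartheta>z)\le2e^{-(n-1)z}$. Take a union bound over the candidates, integrate in $z$, and sum over the generations. □

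By (2), if $\lambda$ is constant and $|x^{(0)}|^2$ has order $n$, then reaching $f\le\varepsilon\le 1$ with constant probability takes $\Omega(n\ln(n/\varepsilon))$ generations.

### 3.2. The exploration ability with the first-order polynomial model

Assume (A2), and put $\varphi_\rho(t)=\mathbf E\varphi(t+\rho\xi)$. There is $r_0>0$ such that

$$\tfrac32\le\varphi_\rho''(t)\le M\quad(|t|\le r_0,\ \rho\ge0),\qquad |\varphi_\rho''(t)-2|\le C\rho^{-2}\quad(t\in\mathbb R,\ \rho>0).\tag{3}$$

The first estimate follows from (A2) and the bound on $\psi'''$. The second follows from two integrations by parts.

Since $\varphi_\rho$ is even, $\varphi_\rho'(x_i)=d_ix_i$, where $d_i$ is the mean of $\varphi''_\rho$ between $0$ and $x_i$. We first show that the FOPM estimates these slopes in every coordinate.

**Lemma 1.** *For a model fitted around $x$, with probability at least $1-n^{-4}$,*

$$\max_i|\beta_i-d_ix_i|\le C\rho\ln^{-3/2}n.$$

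**Proof.** Gaussian integration by parts and Taylor's formula give

$$\varphi(x_i+\rho z)=\varphi_\rho(x_i)+\rho d_ix_iz+e_i(z),$$

where $\mathbf Ee_i(\xi)=\mathbf E\xi e_i(\xi)=0$ and $|e_i(z)|\le C\rho^2(1+z^2)$.

Fix $i$, and let $\mathbf z\in\mathbb R^N$ be the $i$th column of the Gaussian design. Let $P$ project onto the orthogonal complement of the constant vector and the other columns. The residual vector is $e_i(\mathbf z)+\mathbf e'$, and $(P,\mathbf e')$ is independent of $\mathbf z$. The normal equations give

$$\rho(\beta_i-d_ix_i)=\frac{\mathbf z^TP\mathbf e'+\mathbf z^Te_i(\mathbf z)-\mathbf z^T(I-P)e_i(\mathbf z)}{\mathbf z^TP\mathbf z}.$$

The following bounds fail with probability $O(n^{-6})$.

- Chi-square tails give $\mathbf z^TP\mathbf z\ge N/2$ and $|(I-P)\mathbf z|^2\le2n$.
- Bernstein's inequality bounds every entry of $\mathbf e'$ by $C\rho^2\sqrt{n\ln n}$. By independence, $|\mathbf z^TP\mathbf e'|\le C\rho^2\sqrt{Nn}\ln n$.
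- Every entry of $\mathbf z$ is $O(\sqrt{\ln n})$, so $|e_i(\mathbf z)|\le C\rho^2\sqrt N\ln n$.
- The centered independent sum $\mathbf z^Te_i(\mathbf z)$ has twelfth moment at most $C(\rho^2\sqrt N)^{12}$. Hence its absolute value is at most $\rho^2\sqrt{Nn}$.

Therefore $|\beta_i-d_ix_i|\le C\rho\sqrt{n/N}\ln n$. A union bound over $i$ completes the proof. □

The next lemma shows that the pull of the model dominates the pull of the true gradient, coordinate by coordinate.

**Lemma 2.** *Fix $p<1$ and $\delta>0$. There are constants $\lambda,\eta,h_0>0$ with the following property. Suppose that an epoch starts at $x\neq0$, with*

$$\rho=O(\|x\|\ln n),\qquad 1\le d_i\le M\ \text{ for all }i,\qquad \sum_id_ix_i\varphi'(x_i)\ge|x|^2.\tag{4}$$

*Then, with probability at least $1-n^{-3}$, there is $h\in[h_0,\delta]$ such that its end point $x^+$ satisfies*

$$|x_i^+-(1-hd_i)x_i|\le\delta h\,(|x_i|+\|x\|)\quad\text{for all }i.\tag{5}$$

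**Proof.** In this proof $C$ is independent of $\lambda$ and $\eta$. Put $a_i=|x_i|+\|x\|$, so that $|a|\le2|x|$ and $a_i/|x|\ge n^{-1/2}$. By Lemma 1 we may assume that $\beta_i=d_ix_i+o(\|x\|)$ uniformly in $i$. In particular $|x|/2\le|\beta|\le2M|x|$.

Consider the box $\mathcal B=\{y:|y_i-x_i|\le a_i/(16M^2)\text{ for all }i\}$. For $y\in\mathcal B$, (2) and (4) give

$$\beta\cdot\nabla f(y)\ge|x|^2/2,\qquad |x|/(4M)\le|\nabla f(y)|\le2M|x|.$$

So the unit vectors $v=\beta/|\beta|$ and $g=\nabla f(y)/|\nabla f(y)|$ satisfy

$$\gamma:=g\cdot v\ge\gamma_0:=1/(8M^2),\qquad |v_i|+|g_i|\le Ca_i/|x|.$$

*One generation.* Let the parent be $y\in\mathcal B$. The selected mutation is $Z=-\zeta v+Z^\perp$, where $Z^\perp$ is standard normal on $v^\perp$ and independent of $\zeta$. The variable $\zeta$ is standard normal with probability $p$, and otherwise the maximum of $\lambda$ standard normals.

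Thus $b:=\mathbf E\zeta\to\infty$ as $\lambda\to\infty$, while the negative part of $\zeta$ has mean at most $1$. On $(-\infty,1)$ the density of $\zeta$ is at most $\Phi'(0)/(1-\Phi(1))<3$. The law of $Z$ has density at most $\lambda$ with respect to the standard normal law.

Let $A$ be the event of acceptance. The Taylor remainder

$$f(y+\sigma Z)-f(y)-\sigma\nabla f(y)\cdot Z$$

is a sum of coordinate terms bounded by $M\sigma^2Z_i^2/2$. Under the standard normal law, it lies within $C\sigma^2\sqrt{n\ln n}$ of its mean with probability at least $1-n^{-2}$. Write this mean as $\mu\sigma|\nabla f(y)|$. Then $\mu=O(\ln^{-2}n)$, and the half-space event $A_0=\{g\cdot Z<-\mu\}$ satisfies

$$\mathbf P(A\triangle A_0)\le C\lambda n^{-1/2}\ln^{-3/2}n .$$

Truncating at $C\sqrt{\ln n}$ shows that replacing $A$ by $A_0$ changes $\mathbf E[Z_i^\perp;A]$ and $\mathbf E[\zeta;A]$ by $o(n^{-1/2})$.

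Let $g^\perp=g-\gamma v$. If $g^\perp=0$, then $\mathbf E[Z^\perp;A_0]=0$. Otherwise

$$\mathbf E[Z^\perp;A_0]=-g^\perp\,\mathbf E\left[\frac1{|g^\perp|}\Phi'\!\left(\frac{\gamma\zeta-\mu}{|g^\perp|}\right)\right].$$

On $\{\zeta\ge1\}$ the integrand is at most $1/(\gamma\zeta-\mu)\le2/\gamma_0$. By the density bound, $\{\zeta<1\}$ contributes at most $3/\gamma_0$. Moreover, $\mathbf P(A_0\mid\zeta)\ge1/2$ when $\zeta\ge1$. For $b\ge12$ we conclude that

$$|\mathbf E[Z_i^\perp;A]|\le Ca_i/|x|,\qquad b/3\le\mathbf E[\zeta;A]\le b+1.\tag{6}$$

*The whole epoch.* After $t$ generations the parent is $x-h_t\beta+e^{(t)}$, where

$$h_t=\frac1{n\ln^2n}\sum\zeta\mathbf 1_A,\qquad e^{(t)}=\sigma\sum Z^\perp\mathbf 1_A,$$

and the sums run over those generations. Stop the sums at the first exit from $\mathcal B$. Their increments are conditionally sub-Gaussian. By (6) and Azuma's inequality, with probability $1-O(n^{-4})$ we have, for all $t\le T$ up to and including that exit,

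$$|h_t|\le2\eta b,\qquad |e_i^{(t)}|\le C\sigma Ta_i/|x|+C\sigma\sqrt{T\ln n}\le C\eta a_i .$$

If $\eta b$ is small enough, these bounds exclude an exit. The same martingale estimate then gives $h_T\ge\eta b/4$, and hence $|e_i^{(T)}|\le(C/b)h_Ta_i$.

First choose $\lambda$ so that $C/b\le\delta/2$. Then choose $\eta$ small enough to exclude an exit and to give $2\eta b\le\delta$. This proves (5) with $h=h_T$ and $h_0=\eta b/4$. □

**Theorem 1.** *Assume (A1) and (A2), and fix $s>0$ and $p\in[0,1)$. There are constants $\lambda$ and $\eta$, depending only on $\psi,s,p$, with the following property. Start Algorithm 1 at $x^{(0)}\sim\mathbf N(m,s^2I)$, where $\|m\|_\infty\le s/(20M)$. For every $\varepsilon\in[e^{-n},1]$, with probability $1-o(1)$, its parent satisfies $f(x)\le\varepsilon$ after*

$$O\big(n\ln^5n\,\ln(n/\varepsilon)\big)$$

*evaluations of $f$ and of $f_A$.*

**Proof.** Write $x^{(0)}=m+sZ$. With probability $1-o(1)$, we have $\|Z\|=1+o(1)$, $\|Z\|_4\le2$ and $\|Z\|_\infty\le2\sqrt{\ln n}$.

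Put $J(x)=x\cdot\nabla f(x)/n$. By (2),

$$|J(x)-J(z)|\le M(\|x\|+\|z\|)\|x-z\|.\tag{7}$$

Integration by parts and (A2) give $\mathbf EJ(tsZ)=t^2s^2\,\mathbf E\varphi''(ts\xi)\ge2t^2s^2$. Fix any $t_*>0$. By the law of large numbers and (7), with probability $1-o(1)$,

$$J(tsZ)\ge(2-o(1))t^2s^2\quad\text{uniformly for }t\in[t_*,1].\tag{8}$$

We apply Lemma 2 with a constant $\delta\le1/(20M)$ chosen below. We verify (4) inductively and suppose that (5) holds in every epoch. This keeps $\rho$ within constant factors of $\|x\|\ln n$. Let $t$ be the product of the factors $1-2h$ over the completed epochs. There are two phases.

**1. The phase $t>\ln^{-3/4}n$.** As long as $d_i=2+o(1)$ uniformly, (5) shows that $y=x/t$ changes in one epoch by

$$\|y^+-y\|_k\le6\delta h\|y\|_k,\qquad k\in\{2,4,\infty\}.$$

Since $\sum h\le\frac12\ln(1/t)$, it follows that

$$\|x\|_k\le t^{1-3\delta}\|x^{(0)}\|_k,\qquad \|x\|\ge t^{1+4\delta}\|x^{(0)}\|,\qquad \|x/t-x^{(0)}\|\le(t^{-3\delta}-1)\|x^{(0)}\|.\tag{9}$$

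The middle bound gives $\rho\ge c\ln^{1/10}n$. By (3), the estimate $d_i=2+o(1)$ therefore persists. To obtain (4), it remains to show that $J(x)\ge\|x\|^2$.

By (2) and (3), $z\varphi'(z)\ge\frac32z^2-Cz^4$ for all real $z$. By (9),

$$\|x\|_4^4/\|x\|^2\le Cs^2t^{2-20\delta}\le Cs^2t.$$

Hence $J(x)\ge\|x\|^2$ whenever $t\le t_*$, for a constant $t_*$ independent of $\delta$.

Now choose $\delta$ so small that (9) gives $\|x-tsZ\|\le ts/(10M)$ for $t\ge t_*$. In that range, (7) and (8) yield

$$J(x)\ge(1.7-o(1))t^2s^2\ge\|x\|^2.$$

The phase ends after $O(\ln\ln n)$ epochs. At its end, (9) gives $\|x\|_\infty\le Ct^{1-3\delta}\sqrt{\ln n}=o(1)$.

**2. The remaining epochs.** If $\|x\|_\infty\le r_0$, then (3) implies (4). By (5), both $\|x\|$ and $\|x\|_\infty$ are multiplied by at most $1-h_0/2$ in each epoch. So the condition persists, and $f(x)\le\varepsilon$ after $O(\ln(n/\varepsilon))$ epochs.

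There are $O(n)$ epochs in all, so the total failure probability in Lemma 2 is $o(1)$. Each epoch costs $N+T$ evaluations of $f$ and at most $\lambda T$ evaluations of $f_A$. □

Estimate (8) explains the result. In high dimension the ripples of different coordinates average out along a typical ray to the optimum, so an elitist algorithm can descend near that ray. The FOPM keeps it there.

The model can do this while being a very poor predictor. Take Rastrigin's function with $m=0$ and $s=1$. At the starting point, the cosine between $\beta$ and $\nabla f$ tends to approximately $2/\sqrt{4+200\pi^2}\approx0.045$. So the FOPM orders two candidates correctly with limiting probability about $\frac12+\frac1\pi\arcsin0.045\approx0.514$.

### 3.3. The exploration ability with an exact surrogate

Assume (A3) and $f(x^{(0)})\le Bn$ for a constant $B$. By elitism, every parent satisfies $\|x\|^2\le B$. Put $K=n^\alpha$ with $0<\alpha\le1/10$, and follow Algorithm 2 for at most $e^K$ candidates. The constants below do not depend on $\alpha$.

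For a parent $x$ and a step size $\sigma$, let

$$S(z)=f(x+\sigma z)-f(x),\qquad D=\sigma|\nabla f(x)|+\sigma^2\sqrt n .$$

By (A3), $S(Z)$ has a continuous distribution function $F$.

Call a successful generation a *step*. Let $P_s$ be the success probability of a generation, given the past and the chosen parameters. The probability that some generation with $P_s<e^{-2K}$ succeeds is at most $e^{-K}$. We stop the process just before such a step.

For any other step, condition on the past, the parameters and the fact of success. The accepted mutation then has density $w(S(z))$ with respect to the standard normal law, where

$$w(y)=\lambda(1-F(y))^{\lambda-1}\mathbf 1_{\{y<0\}}/P_s .$$

The function $w$ is nonincreasing, vanishes on $[0,\infty)$, and is at most $e^{3K}$. We write $\mathbf P_w$ and $\mathbf E_w$ for this conditional law.

Call an event *rare* if its standard normal probability is $O(e^{-10K})$. It then has $\mathbf P_w$-probability $O(e^{-7K})$, and there are at most $e^K$ steps. Every step has $\sigma\le4\sqrt B$, since otherwise success would require the rare event $|Z|\le\sqrt n/2$.

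Put $G=\|\nabla f(x)\|^2$ and $G_\sigma=\mathbf E\|\nabla f(x+\sigma Z)\|^2$.

**Lemma 3.** *For $\sigma\le4\sqrt B$,*

$$c(G+\sigma^2)\le G_\sigma\le C(G+\sigma^2).$$

*Moreover, there is a constant $g_0>0$ such that $G_\sigma\le g_0$ implies $G_\sigma\ge G+c\sigma^2$.*

**Proof.** Since $|\varphi'(y)|\to\infty$ as $|y|\to\infty$, (A3) gives $\varphi'^2+\varphi''^2\ge c$ on $\mathbb R$. Also

$$\varphi'(y+\sigma\xi)=\varphi'(y)+\sigma\varphi''(y)\xi+O(\sigma^2\xi^2).\tag{10}$$

Hence $\mathbf E\varphi'(y+\sigma\xi)^2\ge c\sigma^2$ for small $\sigma$. For the remaining $\sigma$ the same bound follows by continuity and compactness. Together with $|\sqrt{G_\sigma}-\sqrt G|\le M\sigma$, this proves the first claim.

Now square (10), use $\varphi''^2\ge c-C|\varphi'|$, and average over the coordinates. This gives

$$G_\sigma\ge G+\sigma^2(c-C\sqrt G-C\sigma).$$

If $G_\sigma$ is small, then so are $G$ and $\sigma$, and the second claim follows. □

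The next lemma limits how sharply selection can distinguish function values.

**Lemma 4.** *Let $w:\mathbb R\to[0,e^{3K}]$ be any nonincreasing function. If $0\le\delta\le cD/K$, then*

$$\mathbf E\,w(S(Z)+\delta)\ge\tfrac12\mathbf E\,w(S(Z))-e^{-6K}.\tag{11}$$

*The same holds with one coordinate omitted from $S$, provided that $\delta\le c\sigma^2\sqrt n/K$.*

**Proof.** Put $\tau=1/(KD)$ and $\mathcal T(z)=z-\tau\nabla S(z)$. The Hessian of $S$ is diagonal and bounded by $M\sigma^2$, and $\tau M\sigma^2=o(1)$. So $\mathcal T$ is a diffeomorphism, and

$$S(\mathcal Tz)\le S(z)-\tfrac\tau2|\nabla S(z)|^2.$$

The function $|\nabla S|$ is $M\sigma^2$-Lipschitz. By Lemma 3 its root mean square has order $D$. Outside a rare event, therefore, $cD\le|\nabla S|\le CD$, and so $S(\mathcal Tz)+\delta\le S(z)$.

A change of variables gives $\mathbf Ew(S(Z)+\delta)=\mathbf E[w(S(\mathcal TZ)+\delta)\,\mathcal J(Z)]$, where

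$$\ln\mathcal J(z)=\tau\sum_i\big(z_i\partial_iS-\partial_{ii}S\big)+O\big(\tau^2|\nabla S|^2+\tau^2n\sigma^4\big).$$

The summands are independent and centered. The $i$th is $\sigma\varphi'(x_i)z_i$ plus a centered term bounded by $M\sigma^2(1+z_i^2)$. By Bernstein's inequality, their sum is $O(\sqrt KD)$ outside a rare event. Outside both rare events we thus have $\mathcal J\ge1/2$, and (11) follows from the monotonicity of $w$.

The last assertion is the same argument in dimension $n-1$. □

**Lemma 5.** *The sum over all steps satisfies $\mathbf E\sum\sigma^2\le CK^{3/2}$.*

**Proof.** Take $\delta=cD/K$. Since $w$ is nonincreasing and vanishes on $[0,\infty)$, (11) gives

$$\mathbf P_w(S<-\delta)\ge\mathbf Ew(S+\delta)\ge1/3.$$

So a step lowers $f$ by at least $cD/K$ in expectation. The total decrease is at most $Bn$, and hence

$$\mathbf E\sum D\le CKn.\tag{12}$$

Let $R=\|x\|^2$, and consider the bounded quantity $W=\min(G,g_0)(1+R)$. A superscript $+$ marks values after the step. Both $\sqrt{G^+}$ and $\sqrt{R^+}$ are $(C\sigma/\sqrt n)$-Lipschitz functions of $z$. Outside a rare event, it follows that

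$$|G^+-G_\sigma|\le C\sqrt KD/n,\qquad |R^+-R-\sigma^2|\le C\sigma\sqrt{K/n}.$$

Since $\min(G_\sigma,g_0)\le C(\sqrt G+\sigma)$, we obtain

$$W^+\ge\min(G_\sigma,g_0)(1+R+\sigma^2)-C\sqrt KD/n\ge W+c\sigma^2-C\sqrt KD/n.$$

The second inequality is immediate when $G_\sigma\ge g_0$, and follows from Lemma 3 otherwise. Take expectations, sum over the steps, and use (12). The rare events contribute $o(1)$. □

**Theorem 2.** *Assume (A1) and (A3), and fix $B>0$. There is $\alpha>0$ such that the following holds for all large $n$ and every control rule in Algorithm 2. Suppose that*

$$f(x^{(0)})\le Bn,\qquad \|x^{(0)}\|_\infty\ge q.$$

*Then, with probability at least $1-n^{-\alpha}$, every parent obtained within the first $\exp(n^\alpha)$ candidates satisfies $\|x\|_\infty>q/2$, and hence $f(x)>q^2/4$.*

**Proof.** We use an exponential drift argument, as in [6]. The potential combines the largest coordinate with a soft maximum of all coordinates. Selection tends to raise the first, and mutation tends to raise the second.

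Since $f$ is even, we may assume that $\max_ix_i^{(0)}\ge q$. Choose $r\in(0,q/8]$ and $c_0>0$ such that $\varphi'\le-c_0$ on $[q-4r,q+2r]$. Choose $\omega\in(0,1]$ with

$$\omega(q+\sqrt B)\le r,\qquad \omega\sup_{y\le q+2r}\varphi'(y)\le c_0 .$$

Put $C_1=4(q+\sqrt{2B})^2$ and $u=\kappa\ln n$, where $\kappa>0$ satisfies $\kappa(2q+\sqrt B)\le0.1$ and $\kappa^2C_1\le1/2$. Define

$$X=\max_ix_i,\qquad \Theta=\frac1u\ln\Big(\frac1n\sum_ie^{ux_i}\Big),\qquad U=X+\omega\Theta .$$

Jensen's inequality gives $-\sqrt B\le\Theta\le X$. Thus $U\ge X-r$ always, and $U\le X+r$ when $X\le q$.

We stop the process as soon as $X\le q-3r$. Call a state *active* if $q-3r<X\le q+r$. In each state, let $j$ be an index with $x_j=X$. Write $H(t)=e^t-1-t\ge0$.

*The gain of the soft maximum.* Consider an active state and $\sigma^2\le C_1/\ln n$. The weights $\nu_i=e^{ux_i}/\sum_ke^{ux_k}$ are at most $n^{-0.9}$. Put $a=u\sigma$, so that $\Phi(-a-2)\ge n^{-1/4-o(1)}$. By the Gaussian tail bound and Hoeffding's inequality, outside a rare event,

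$$|\nu\cdot Z|\le Cn^{-0.4},\qquad \sum_i\nu_i\mathbf 1_{\{Z_i\ge a+2\}}\ge\tfrac12\Phi(-a-2).$$

Consequently

$$\sum_i\nu_ie^{a(Z_i-\nu\cdot Z)}=1+\sum_i\nu_iH\big(a(Z_i-\nu\cdot Z)\big)\ge1+\tfrac12\Phi(-a-2)H(a^2+a)\ge e^{c_1a^2}.$$

Here $c_1>0$ is absolute. Indeed, the logarithm of $1+\frac12\Phi(-a-2)H(a^2+a)$, divided by $a^2$, is positive and continuous, with positive limits at $0$ and $\infty$.

With $\theta=\omega c_1u/4$, it follows that

$$U^+\ge U+\sigma(Z_j+\omega\,\nu\cdot Z)+4\theta\sigma^2 .\tag{13}$$

For these states and step sizes we shall find a variable $L$, and an event $\mathcal G$ with rare complement, such that

$$U^+\ge U+\sigma L+2\theta\sigma^2\ \text{ and }\ |L|\le C\sqrt K\ \text{ on }\mathcal G,\qquad \mathbf E_w[e^{-\theta\sigma L};\mathcal G]\le e^{2\theta^2\sigma^2}.\tag{14}$$

For all other steps we shall show that

$$\mathbf P_w(X^+<q)\le Cn^{-c}\sigma^2+Ce^{-7K}.\tag{15}$$

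We treat three ranges of $\sigma$.

**1. Small steps: $\sigma\le n^{-1/8}$.** It is rare for any coordinate to move by more than $r$. This proves (15) when $X>q+r$.

In an active state, let $v=e_j+\omega\nu$, where $e_j$ is the $j$th unit vector, and put $L=v\cdot Z$. Note that $1\le|v|\le2$. Whenever $\|y-x\|_\infty\le r$,

$$v\cdot\nabla f(y)=\varphi'(y_j)+\omega\sum_i\nu_i\varphi'(y_i)\le0 .$$

Write $Z=\xi v/|v|+Z^\perp$. The product event $\mathcal G_0=\{|\xi|\le C\sqrt K,\ \|Z^\perp\|_\infty\le C\sqrt K\}$ has rare complement. On it, $w(S(Z))$ is nondecreasing in $\xi$, whereas $e^{-\theta\sigma L}$ is decreasing in $\xi$. Chebyshev's association inequality, applied for each fixed $Z^\perp$, gives

$$\mathbf E_w[e^{-\theta\sigma L};\mathcal G_0]\le\mathbf E\big[\cosh(\theta\sigma|v|\xi)\ \big|\ |\xi|\le C\sqrt K\big]\le e^{2\theta^2\sigma^2}.$$

Together with (13), this proves (14).

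**2. Intermediate steps: $n^{-1/8}<\sigma\le\sqrt{C_1/\ln n}$.** Let $I=[-5\sqrt K,5\sqrt K]$. The event $Z_j\notin I$ is rare. If $X>q+5\sqrt K$, this already gives (15).

Otherwise, $\varphi(x_j+\sigma z)$ varies by at most $CK$ over $z\in I$. This is much less than $\sigma^2\sqrt n/K$. Let $w_j$ be the density of $Z_j$ under $\mathbf P_w$, relative to the standard normal law. Apply Lemma 4 to the other coordinates and to translates of $w$. It gives

$$w_j(z')\ge\tfrac12w_j(z)-e^{-6K}\qquad(z,z'\in I).$$

Averaging over $z'$ shows that $w_j\le3$ on $I$.

If $X>q+r$, then $\mathbf P_w(X^+<q)\le3e^{-r^2/(2\sigma^2)}+Ce^{-7K}$. Since $\sigma^2\le C_1/\ln n$, this proves (15).

In an active state, take $L=Z_j$. The term $\sigma\omega\,\nu\cdot Z$ in (13) is at least $-2\theta\sigma^2$, which gives the first part of (14). Since $\varphi$ decreases near $x_j$, the function $w_j$ is nondecreasing on $|z|\le r/\sigma$. The intersection of this symmetric interval with $I$ contributes nonnegatively to the mean of $Z_j$. Therefore

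$$\mathbf E_w[-Z_j;Z_j\in I]\le3\,\mathbf E[|\xi|;|\xi|>r/\sigma]\le3\sigma/r .$$

Writing $e^{-t}=1-t+H(-t)$, we obtain, for $\theta\ge6/r$,

$$\mathbf E_w[e^{-\theta\sigma Z_j};Z_j\in I]\le1+3\theta\sigma^2/r+3\big(e^{\theta^2\sigma^2/2}-1\big)\le e^{2\theta^2\sigma^2}.$$

This proves (14).

**3. Large steps: $\sigma^2>C_1/\ln n$.** At least $n/2$ coordinates satisfy $x_i\ge-\sqrt{2B}$. Under the standard normal law, each of them independently moves above $q$ with probability at least $\Phi(-\frac12\sqrt{\ln n})=n^{-1/8-o(1)}$. So $X^+<q$ is rare, and (15) holds.

*Combining the steps.* Put

$$t=\theta(q-r-U),\qquad \Psi=H(t_+),\qquad t_+=\max(t,0).$$

Then $\Psi=0$ when $X\ge q$, and $\Psi\ge H(\theta r)\ge n^c$ when $X\le q-3r$. In active states, $e^{t_+}\le n^C$.

Call a step *exceptional* if it falls under (14) and $\mathcal G$ fails, or if it falls under (15) and $X^+<q$. At an exceptional step, stop the process and set $\Psi=0$. Steps under (15) then always end with $\Psi=0$.

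For a step under (14), let $Y=-\theta\sigma L-2\theta^2\sigma^2$ on $\mathcal G$, and $Y=0$ elsewhere. Then

$$\mathbf E_we^Y\le1+Ce^{-7K},\qquad |Y|\le K\sigma,$$

and

$$\Psi^+\le H(t_++Y)=\Psi+(e^{t_+}-1)(e^Y-1)+H(Y).$$

If $K\sigma\le1$, then $H(Y)\le K^2\sigma^2$. If $K\sigma>1$, then $\mathbf E_wH(Y)\le K\sigma+Ce^{-7K}$. In both cases,

$$\mathbf E_w\Psi^+\le\Psi+K^2\sigma^2+n^Ce^{-7K}.$$

Initially $\Psi=0$, so Lemma 5 bounds its expected final value by $CK^{7/2}$. By Markov's inequality, the probability of reaching $X\le q-3r$ without an exceptional step is at most $Cn^{-c}K^{7/2}$.

By (15) and Lemma 5, an exceptional step occurs with probability at most $Cn^{-c}K^{3/2}+Ce^{-6K}$. Adding the probability of a success with $P_s<e^{-2K}$ gives a total of at most

$$Cn^{7\alpha/2-c}+Ce^{-K}.$$

For small enough $\alpha$ this is at most $n^{-\alpha}$. Since $q-3r>q/2$, the theorem follows. □

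The Gaussian start of Theorem 1 satisfies the hypotheses of Theorem 2, for a suitable $B$, with probability $1-o(1)$. This gives the separation.

**Corollary 1.** *Assume (A1)–(A3), as for Rastrigin's function. Take the start and the constants of Theorem 1, and fix $0<\varepsilon\le\min(1,q^2/4)$. There is $\alpha>0$ such that each of the following holds with probability $1-o(1)$.*

1. *The parent of Algorithm 1 reaches $f\le\varepsilon$ within $O(n\ln^6n)$ evaluations.*
2. *If the candidates are ranked by $f$ instead of $f_A$, the parent does not reach $f\le\varepsilon$ within $\exp(n^\alpha)$ candidates. This remains true under any other control of $\sigma$, $\lambda$ and $p$.*

## 4. Conclusions and future work

On Rastrigin-type functions, pre-selection by a linear model takes an elitist algorithm to the global optimum in a nearly linear number of evaluations. With a perfect model, the same scheme needs superpolynomially many candidates under every step-size rule. The errors of the model are therefore essential to the speed-up.

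This has two consequences for design. First, agreement with the objective on the current candidates can be a misleading measure of a surrogate. In the example of Section 3.2, a model that initially orders about 51% of pairs correctly succeeds, while one that orders all pairs correctly fails. Second, step-size adaptation, which [3] proposed as future work, cannot by itself supply the missing exploration ability.

The constant $\lambda$ given by our proof is very large, and $\alpha$ is small, so the results are asymptotic. It remains open to find the least sufficient $\lambda$ and the true exponent for Rastrigin's function. It is also open whether the separation extends to ripples that are not separable in any orthonormal basis, or to algorithms that adapt the mutation covariance.
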